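# The Exact Noise Exponent of Sparsity Recovery When Some Features Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

## Abstract

We study support recovery in sparse linear regression when a deterministic filter censors the features and their distribution is unknown. Existing minimax rates become infinite once two features are never observed together. We determine what happens for every filter, including these.

To each filter and sparsity $s$ we attach a combinatorial invariant $k$, and show that the sample complexity at noise level $\sigma\to\infty$ is of order $\sigma^{2k}$. This many samples suffice for every feature distribution whose moments avoid an algebraic hypersurface, and they are necessary on an open set of distributions.

For Gaussian noise of known variance, $k=1$ if one feature is always observed, $k\approx\sqrt s$ for two disjoint blocks of features, and $k=s+2$ for three blocks or a chain. If the noise law is unknown, two blocks still give $k\approx\sqrt s$, whereas no exponent suffices for three blocks or a chain.

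## 1 Introduction

In many datasets certain features never appear in the same record. Two studies may measure different variables, a questionnaire may be split among respondents, or a physician may order only one of several alternative tests.

Ke and Honorio (2022) modeled such data by a deterministic *censorship filter*, and asked which topological conditions on the filter allow the support of a sparse regression vector to be recovered. Their analysis imputes each missing entry from a correlated neighbor and uses a sample covariance for every pair of features. They also singled out the *chain* pattern, in which distant features are never seen together, and examined it experimentally.

This paper answers their question for all filters, in terms of the dependence of the sample size on the noise level. We first review related work.

**Regression with Missing Features.** Loh and Wainwright (2012) and Wang et al. (2019) treat randomly missing entries. Risebrow and Berrett (2026) obtain minimax rates for structured patterns. Without additional unlabeled data, these rates involve the reciprocal of the number of joint observations of each pair of feature blocks. They therefore cannot distinguish among filters that hide a pair.

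**Data Combination.** When variables are never observed jointly, the usual conclusions are partial identification (D'Haultfœuille et al., 2022) or worst-case impossibility (Cesa-Bianchi et al., 2011; Bullins et al., 2016). Two classical devices can give more: instruments shared between samples (Angrist and Krueger, 1992), and higher cumulants, as in errors-in-variables regression (Geary, 1942; Reiersøl, 1950). Both appear below as special cases of one family of equations. A condition on odd cycles, related to ours, occurs in one-factor models (Stanghellini, 1997).

**Moments at High Noise.** In orbit recovery and related models, the sample complexity is $\sigma^{2k}$, where $k$ is the lowest order of moments that identifies the parameter (Abbe et al., 2018; Bandeira et al., 2023; Balanov et al., 2026). We borrow this principle. The work here is to compute that order when the nuisance parameter is an entire distribution, seen only through overlapping marginals.

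We address two questions:

- Which equations on the regression vector can be checked through a given filter?
- How many samples does it take to rule out every wrong support?

**Summary of Contributions.**

- We identify the checkable equations and count them. For chains, blocks and mutually exclusive tests, the count has a closed form in terms of the graph of pairs never observed together (Theorem 1).
- The count defines an exponent $k$. We give an algorithm that recovers the support of a generic model from $O(\sigma^{2k})$ samples (Theorem 2).
- For every filter, we prove that no smaller exponent is possible (Theorem 3). For chains with $s\ge4$, this holds at every generic density on the cube (Theorem 4).

## 2 Preliminaries

### 2.1 Censored Sparsity Recovery Model

The data are $n$ independent copies of $(X,y)\in\mathbb R^p\times\mathbb R$, where
$$y=T+\epsilon,\qquad T=w^*\cdot X .$$
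Fix $1\le s<p$, $L\ge1$ and $\sigma\ge1$, all known to the learner. The support $S$ of $w^*$ has size $s$, and $1/L\le|w_i^*|\le L$ on $S$. The law of $X$ is unknown, except that each $X_i$ is centered and sub-Gaussian with parameter $L^2$.

The noise is centered and independent of $X$. We treat three regimes, recording in $J$ the orders of its unknown cumulants:

1. $\epsilon\sim N(0,\sigma^2)$, with $J=\emptyset$.
2. $\epsilon$ is Gaussian with unknown variance at most $2\sigma^2$, with $J=\{2\}$.
3. $\epsilon$ has an unknown sub-Gaussian law with parameter $2\sigma^2$, with $J=\{2,3,\dots\}$.

A deterministic filter $M\in\{0,1\}^{n\times p}$ specifies which features each row reveals. Labels are always revealed. A set $F\subseteq[p]$ is *observed* if some row reveals all of $F$. We assume only that each single feature is observed.

Let $n_{\min}$ be the least number of rows revealing $F$, over observed sets with $|F|\le s+1$. If a fixed list of patterns is repeated in fixed proportions, then $n_{\min}\asymp n$.

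**Definition 1.** Features $i\ne j$ *conflict* if $\{i,j\}$ is not observed. The conflicts form a graph $H$ on $[p]$. A *hub* of $A\subseteq[p]$ is a feature, inside or outside $A$, that conflicts with no member of $A$.

Some models cannot be recovered at any sample size (Remark 2). We therefore allow procedures to abstain.

**Definition 2.** Fix $\eta\in(0,1/4]$. A procedure is *reliable* if, for every model above, it outputs a wrong support with probability at most $\eta$.

We ask how many samples a reliable procedure needs in order to output $S$ at a given model.

### 2.2 Notations

We write $H[A]$ for the induced subgraph, $\ell_A(x)=\sum_{i\in A}x_i$, and $J_m=J\cap[2,m]$. The $r$th cumulant is $\kappa_r$. For power series in $z$, the symbol $\equiv_m$ means equality through order $z^m$.

Let $\mathcal D$ be the set of centered probability densities on $[-1,1]^p$ that are bounded above and away from zero, with the supremum norm. The letter $K$ denotes constants depending only on $s$, $L$ and the exponent $k$ defined next.

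## 3 Algorithm

A polynomial $G(x,t)$ is *observable* if, in each of its monomials $x^\alpha t^r$, the set $\operatorname{supp}\alpha$ is observed. The variable $t$ stands for the signal $T$.

**Definition 3 (Relations).** A *relation* of $A$ is an observable polynomial divisible by $t-\ell_A(x)$. Let $\mathcal R_m(A)$ be the space of relations of degree at most $m$ in $t$, and let $N_m(A)=\dim\mathcal R_m(A)$.

For $u$ with support $A$, let $G_u$ be $G$ with $x_i$ replaced by $u_ix_i$ for $i\in A$. If $G$ is a relation of $S$, then $G_{w^*}(X,T)=0$. Here are three examples.

- The polynomials $(t-\ell_A)t^r$ are relations under every filter. Hence $N_m(A)\ge m$.
- If $j$ is a hub of $A$, then every $(t-\ell_A)x_j^r$ is a relation.
- For $A=\{1,2\}$, the polynomial $(t-x_1-x_2)(x_1-x_2)$ is a relation even if the two features conflict, because the cross terms cancel.

The relation $t-\ell_A$ carries no information, since all variables are centered. A candidate support has $s$ free coefficients and $|J_m|$ free noise cumulants up to order $m$. Our invariant is the first order at which equations outnumber unknowns.

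**Definition 4 (Censorship Order).** With $\min\emptyset=\infty$, put
$$k(A)=\min\{m\ge1:\ N_m(A)-1>s+|J_m|\},\qquad k=\max_{|A|=s}k(A).$$

Suppose $k<\infty$, and let $D=(2s+1)k$. For $\theta=(\theta_2,\dots,\theta_k)$, define a linear functional $\mathcal L_\theta$ on observable polynomials of degree at most $k$ in $t$ by
$$\sum_{r=0}^k\mathcal L_\theta(x^\alpha t^r)\frac{z^r}{r!}\ \equiv_k\ \frac{\mathbb E[X^\alpha e^{zy}]}{\mathbb E[e^{zy}]}\exp\Big(\sum_{r=2}^k\theta_r\frac{z^r}{r!}\Big).\tag{1}$$
The noise cancels in the ratio. If $\theta_r=\kappa_r(T)$ for all $r$, then $\mathcal L_\theta(G)=\mathbb E\,G(X,T)$.

For $r\notin J$ we fix $\theta_r=\kappa_r(y)-\kappa_r(\epsilon)$. For $r\in J$ we let $\theta_r$ range over $[-B,B]$, where $B=B(s,k,L)$ bounds $|\kappa_r(T)|$ over the model class.

For each $A$ of size $s$, select one hub if there is any. Let $\mathcal B(A)$ be a basis of those relations in $\mathcal R_k(A)$ that have total degree at most $D$ and involve only $t$, $x_A$ and the selected hub. Choose it to contain $(t-\ell_A)t^r$ for $r<k$, and to depend only on the pattern of observed subsets of these at most $s+1$ features. Its coefficients are then bounded by $K$. Define the *residual*
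$$R(A)=\min_{u,\theta}\ \max_{G\in\mathcal B(A)}|\mathcal L_\theta(G_u)|,\tag{2}$$
where $u$ has support $A$ and $1/L\le|u_i|\le L$ on $A$.

> **Algorithm 1: Sparsity Recovery by Testing Relations**
>
> **Input:** the censored data and a threshold $\lambda$. **Output:** a support, or abstention.
>
> 1. Abstain if $n_{\min}<K\log(p/\eta)$.
> 2. Estimate each moment $\mathbb E[X^\alpha y^r]$ needed in (2) by a median of means over the rows revealing $\operatorname{supp}\alpha$.
> 3. For each $A$ of size $s$, compute $\hat R(A)$ by substituting these estimates into (1) and (2), minimizing over a grid of mesh $1/n_{\min}$.
> 4. If exactly one $A$ has $\hat R(A)\le\lambda$, output it. Otherwise abstain.

For fixed $s$, $k$ and $L$, the running time is polynomial in $n$ and $p$.

## 4 Guarantees and Limits of Censored Sparsity Recovery

All proofs are in the appendix.

### 4.1 Counting the Relations

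**Theorem 1.** Let $A$ be nonempty. If $A$ has a hub, then $N_1(A)=\infty$. Otherwise, let $b$ be the number of bipartite connected components of $H[A]$. Then
$$m\ \le\ N_m(A)\ \le\ \begin{cases}2^b\,m&\text{if $H[A]$ contains an odd cycle,}\\[2pt] 2^b\,m(m+1)/2&\text{if $H[A]$ is bipartite.}\end{cases}$$
The upper bound is an equality if every conflict-free subset of $A$ is observed.

For the remaining hub-free cases, $N_m(A)$ is the nullity of a finite integer matrix, by the degree bounds in Lemma 4.

### 4.2 Upper Bound

Define the *gap* $\delta=\min_{A\ne S}R(A)$, over sets of size $s$. For a given filter, regime and $L$, it depends only on $w^*$ and the moments of $X$ up to order $D$. In particular it does not depend on $\sigma$.

**Theorem 2.** Suppose $k<\infty$, and set $\lambda=K\sigma^k\sqrt{\log(p/\eta)/n_{\min}}$.

(a) Algorithm 1 is reliable. It outputs $S$ with probability at least $1-\eta$ whenever
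$$n_{\min}\ \ge\ K\Big(1+\frac{\sigma^{2k}}{\delta^2}\Big)\log\frac p\eta .$$

(b) For every $w^*$ there is a nonzero polynomial in the moments of $X$ of orders $2,\dots,D$ such that $\delta>0$ whenever this polynomial does not vanish.

*Remark 1.* The gap need not shrink with $p$. Consider regime 1 and a filter with $k\ge s+1$, such as a chain. Suppose that $\mathbb E[X_j\mid X_S]=0$ for $j\notin S$, and that the matrix $(\mathbb E[X_iT^r])_{r\in[s],\,i\in S}$ has least singular value $\beta$.

For $A\neq S$, the vector $(w^*-u)_S$ has an entry of size at least $1/L$. The relations $(t-\ell_A)t^r$ therefore give $\delta\ge\beta/(L\sqrt s)$, and the required $n_{\min}$ is logarithmic in $p$.

### 4.3 Lower Bound

Call a pair $(\rho,w^*)$ with $\rho\in\mathcal D$ *hard at order $m$* if the following holds for some $C$ and all large $L$ and $\sigma$. For the model with density $\rho$, vector $w^*$ and noise $N(0,\sigma^2)$, there is a model in the class with a different support whose censored data are within total variation distance
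$$C\sqrt n\,\sigma^{-(m+1)}.$$
At such a pair, a reliable procedure outputs $S$ with probability at most $\eta+C\sqrt n\,\sigma^{-(m+1)}$. It therefore needs $n=\Omega(\sigma^{2(m+1)})$.

**Theorem 3.** For every filter and every integer $0\le m<k$, there are a support $S$ and a nonempty open subset of $\mathcal D\times\mathbb R^S$ whose elements are all hard at order $m$.

The map from $\mathcal D$ to the moments of orders $2,\dots,D$ is open, so the exceptional set in Theorem 2(b) is nowhere dense in $\mathcal D$. Taking $m=k-1$ gives the main conclusion:

> For every filter, $\sigma^{2k}$ is the smallest power of $\sigma$ that suffices for reliable recovery of generic models. If $k=\infty$, no power suffices.

For the hardest filters, the lower bound holds at every generic density.

**Theorem 4.** Suppose that some set $A_0$ of $s-1$ features has no hub, and that $H[A_0]$ has no bipartite component. Let $1\le m<k$. For every $\rho\in\mathcal D$ outside the zero set of a nonzero polynomial in finitely many moments, there is a nonempty open set of vectors $w^*\in\mathbb R^S$, for some $S$, such that $(\rho,w^*)$ is hard at order $m$.

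*Remark 2.* Genericity cannot be dropped from Theorem 2. Suppose that some set of size $s$ has no hub. Carry out Step 1 of Appendix E with standard Gaussian coordinates, taking $\pi$ to be Gaussian with correlation $\tau$. Identity (5) then holds to all orders, and two different supports give exactly the same data law.

*Remark 3.* Suppose that independence of the noise is weakened to $\mathbb E[\epsilon\mid X]=0$. Then generic recovery is possible if and only if $k=1$, a condition that is the same in all three regimes.

Indeed, for $k=1$ the algorithm uses (1) only to first order in $z$, where it remains valid. For $k>1$, take the two models constructed for Theorem 3 with $m=1$. Give each of them labels in $\{\pm\sigma\}$ whose conditional mean is its signal. Their censored laws coincide.

## 5 Discussions

We evaluate the censorship order for four families of filters.

| Filter | $k$, known Gaussian noise | $k$, unknown noise law |
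|---|---|---|
| Every set of size $s$ has a hub | $1$ | $1$ |
| Two disjoint blocks, $s\ge2$ | $\min\{m:m^2+m>s+1\}$ | $\lfloor\sqrt s\rfloor+1$ |
| $b\ge1$ exclusive pairs and one exclusive group, $s\ge2b+3$ | $\lfloor (s+1)/2^b\rfloor+1$ | $\lfloor s/(2^b-1)\rfloor+1$ |
| Chain, or at least three disjoint blocks, $s\ge3$ | $s+2$ | $\infty$ |

**Example 1: A shared feature.** A feature that is always observed is a hub of every set. It restores the complete-data exponent for generic models, even if all other pairs conflict.

**Example 2: Two blocks.** Each row reveals one of two blocks that partition $[p]$. A set inside one block has a hub. A set meeting both has no hub, and its conflict graph is connected and bipartite. Thus $N_m=m(m+1)$.

**Example 3: Mutually exclusive tests.** Partition the features into $b$ pairs and one further group. Each row reveals one feature from each part, and all combinations occur. A hub-free set of size $s$ contains all $b$ pairs and at least three members of the group. Thus $N_m=2^bm$, and each additional pair roughly halves the exponent.

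**Example 4: Chains.** The rows reveal the windows of $\omega$ consecutive features, with $p\ge2\omega+1$. The features $1$, $\omega+1$ and $2\omega+1$ form a triangle in $H$, and every feature conflicts with one of them. Any set containing them has no hub and has $b=0$, so $N_m=m$. The same argument applies to three disjoint blocks.

This is the least possible value of $N_m$. A chain of any such width therefore has the same exponent as observing one feature per row. Theorem 4 applies when $s\ge4$.

## 6 Concluding Remarks

Filters that hide pairs of features form a hierarchy, indexed by a count of polynomial relations. That count gives the exact noise exponent of generic sparsity recovery.

The results are sharp in $\sigma$ for a fixed pattern and known sparsity. We have not optimized the constants in $s$, and the gap $\delta$ can depend on $p$. The algorithm enumerates supports, so running time polynomial in $s$ remains open. It also remains to determine the exponent of each individual model, which may be smaller than the exponent $k$ needed to cover all generic models.

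## Appendix A. Preliminary Results

We use three standard facts.

**Lemma 1** (see Lugosi and Mendelson, 2019). Let $\eta\le1/2$. Given $n\ge C\log(1/\eta)$ i.i.d. variables of variance $v$, a median of means is within $C\sqrt{v\log(1/\eta)/n}$ of their mean with probability at least $1-\eta$. Here $C$ is an absolute constant.

**Lemma 2** (see Bochnak et al., 1998). Let $Z\subseteq\mathbb R^a\times\mathbb R^d$ be semialgebraic. If every nonempty fiber of $Z$ over $\mathbb R^a$ has dimension less than $d-a$, then the projection of $Z$ to $\mathbb R^d$ lies in the zero set of a nonzero polynomial.

**Lemma 3** (see Wu and Yang, 2020). Let $V,V'$ have sub-Gaussian tails, with $\mathbb EV=0$, and let $\xi\sim N(0,1)$ be independent of them. For large $\sigma$,
$$\chi^2(V'+\sigma\xi\,\|\,V+\sigma\xi)\le e^{\mathbb EV^2/(2\sigma^2)}\sum_{r\ge1}\frac{(\mathbb EV'^r-\mathbb EV^r)^2}{r!\,\sigma^{2r}}.$$

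To see this, expand both densities in Hermite polynomials relative to $N(0,\sigma^2)$, and bound the denominator below by Jensen's inequality. If the first $m$ moments agree, the right side is $O(\sigma^{-2(m+1)})$, with constants depending only on $m$ and the tail bounds. A common translation removes the assumption $\mathbb EV=0$ from this last conclusion.

## Appendix B. Technical Lemmas

The first lemma shows that a large grid admits no relations beyond the polynomial ones.

**Lemma 4.** Let $u$ have a support $A$ with no hub. Let $\Gamma=\Gamma_1\times\dots\times\Gamma_p$, where each $\Gamma_i$ consists of $q>3m$ real numbers. Let $P$ be an observable polynomial of degree less than $q$ in each $x_i$ and at most $m$ in $t$. Suppose that $P(x,u\cdot x)=0$ on $\Gamma$.

Then $P$ has degree at most $2m$ in each $x_i$ with $i\in A$, involves no other $x_i$, and equals $G_u$ for some $G\in\mathcal R_m(A)$. In particular, every element of $\mathcal R_m(A)$ satisfies these degree bounds.

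*Proof.* Fix $i\in[p]$, and choose $j\in A$ in conflict with $i$. Write $P=P_1+P_2$, where $P_1$ collects the monomials containing $x_i$. Then $P_1$ is free of $x_j$, and $P_2$ is free of $x_i$.

Freeze the other coordinates at grid values, and write $t(x_i,x_j)=u_ix_i+u_jx_j+a$. On $\Gamma_i\times\Gamma_j$ we have
$$P_1(x_i,t(x_i,x_j))=-P_2(x_j,t(x_i,x_j)).$$
The left side has degree at most $m$ in $x_j$. The right side has degree at most $m$ in $x_i$, and is free of $x_i$ if $u_i=0$.

Interpolate the right side in $x_j$ at $m+1$ points of $\Gamma_j$. This gives a polynomial $Q(x_i,x_j)$ of degree at most $m$ in each variable, free of $x_i$ if $u_i=0$. It equals the left side for $x_i\in\Gamma_i$ and all real $x_j$. Hence
$$P_1(x_i,t)=Q\big(x_i,(t-a-u_ix_i)/u_j\big)\qquad(x_i\in\Gamma_i,\ t\in\mathbb R).$$
Both sides have degree less than $q$ in $x_i$, so this is a polynomial identity. Its right side has degree at most $2m$ in $x_i$, and degree zero if $i\notin A$.

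This holds for all frozen grid values, which proves the degree bounds. It follows that $P(x,u\cdot x)$ has degree at most $3m<q$ in each variable, so it vanishes identically. Thus $t-u\cdot x$ divides $P$. For the last assertion, take $u$ to be the indicator of $A$ and $q$ large. ∎

Let $\mathcal G_m$ be the space of functions $G(x,t)=\sum_{r=0}^mg_r(x)t^r$ on $[-1,1]^p\times\mathbb R$, where each $g_r$ is a sum of continuous functions of $x_F$ over observed sets $F$. Put $\|G\|=\sum_r\|g_r\|_{L^1}$.

For $c=(c_2,\dots,c_m)$, write $c(z)=\sum_rc_rz^r/r!$ and define
$$\mathcal E_{\rho,w,c}(G)=\mathbb E_{X\sim\rho}\big[(e^{c(\partial_t)}G)(X,w\cdot X)\big].$$
The operator $e^{c(\partial_t)}$ acts as a finite sum. In terms of generating series,
$$\sum_{r=0}^m\mathcal E_{\rho,w,c}(g\,t^r)\frac{z^r}{r!}\equiv_m e^{c(z)}\,\mathbb E[g(X)e^{zw\cdot X}].\tag{3}$$

The next lemma is the main tool for the lower bounds. Near a pair of matching models, every solution of the relation equations comes from a probability distribution.

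**Lemma 5.** Let $W\subset\mathbb R^p$ be a compact set of vectors whose supports have no hub and share the same value of $N_m$. Suppose that $\rho_0,\rho_0'\in\mathcal D$, $w_0\in\mathbb R^p$ and $u_0\in W$ satisfy
$$\mathcal E_{\rho_0,w_0,0}=\mathcal E_{\rho_0',u_0,0}\quad\text{on }\mathcal G_m.$$
Let $(\rho,w,u,c)$, with $\rho\in\mathcal D$ and $u\in W$, be sufficiently close to $(\rho_0,w_0,u_0,0)$. Suppose that $\mathcal E_{\rho,w,c}(G_u)=0$ for all $G\in\mathcal R_m(\operatorname{supp}u)$. Then some $\rho'\in\mathcal D$ satisfies $\mathcal E_{\rho',u,0}=\mathcal E_{\rho,w,c}$ on $\mathcal G_m$.

*Proof.* Let $\mathcal K_u=\{G_u:G\in\mathcal R_m(\operatorname{supp}u)\}$. We first show that, uniformly over $u\in W$ and $G\in\mathcal G_m$,
$$\inf_{P\in\mathcal K_u}\|G-P\|\le C\int_{[-1,1]^p}|G(x,u\cdot x)|\,dx.\tag{4}$$

Let $q=3m+2$. Fix $q$ closed intervals of positive length in $[-1,1]$, at mutual distance at least $d>0$. Consider product grids $\Gamma\subset[-1,1]^p$ with $q$ points per axis, spaced at least $d/2$ apart.

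On such a grid, $G$ agrees with an observable polynomial of degree less than $q$ in each $x_i$. By Lemma 4, evaluation of these polynomials at the points $(x,u\cdot x)$, $x\in\Gamma$, has kernel $\mathcal K_u$. The evaluation matrix thus has constant rank on a compact family of pairs $(\Gamma,u)$, so its least nonzero singular value is bounded below.

Consequently there is $P_\Gamma\in\mathcal K_u$ such that, on $\Gamma$, the coefficients in $t$ of $G-P_\Gamma$ are bounded by $Ce(\Gamma)$, where
$$e(\Gamma)=\sum_{x\in\Gamma}|G(x,u\cdot x)|.$$

Now draw $\Gamma$ by choosing, on each axis, an independent uniform point in each of the $q$ intervals. For $x\in[-1,1]^p$, obtain $\Gamma(x)$ by replacing, on every axis $i$, the point nearest to $x_i$ with $x_i$. This grid is $d/2$-spaced, contains $x$, and shares with $\Gamma$ a subgrid with $q-1>2m$ points per axis.

The polynomials $P_\Gamma$ and $P_{\Gamma(x)}$ have degree at most $2m$ in each $x_i$. By interpolation on the common subgrid, their coefficients differ by at most $C(e(\Gamma)+e(\Gamma(x)))$. A bound of the same form therefore holds for the coefficients of $(G-P_\Gamma)(x,\cdot)$.

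Integrate over $x$ and average over $\Gamma$. Each coordinate of each point involved is either a coordinate of $x$ or a coordinate of the random grid. There are finitely many such combinations, and each has a bounded density on the cube. This proves (4).

Consider the functional $\Phi=\mathcal E_{\rho,w,c}-\mathcal E_{\rho_0',u,0}$. It vanishes on $\mathcal K_u$. It also satisfies $|\Phi(G)|\le\gamma\|G\|$, where $\gamma\to0$ as $(\rho,w,u,c)\to(\rho_0,w_0,u_0,0)$. By (4),
$$|\Phi(G)|\le C\gamma\int|G(x,u\cdot x)|\,dx.$$
The Hahn–Banach theorem gives $f$ with $\|f\|_\infty\le C\gamma$ and $\Phi(G)=\int G(x,u\cdot x)f(x)\,dx$.

For small $\gamma$, the function $\rho'=\rho_0'+f$ is bounded away from zero and satisfies the required identity. Taking $G=1$ and $G=x_i$ shows that it has mass one and mean zero. ∎

**Lemma 6.** Let $\rho,\rho'\in\mathcal D$, and let $w,u$ have different supports of size $s$. Suppose that $\mathcal E_{\rho',u,0}=\mathcal E_{\rho,w,c}$ on $\mathcal G_m$, where $c$ is sufficiently small and $c_r=0$ for $r\notin J$. Then $(\rho,w)$ is hard at order $m$.

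*Proof.* Let $X\sim\rho$, $X'\sim\rho'$, $T=w\cdot X$ and $T'=u\cdot X'$. By (3), for every observed $F$ the vectors $X_F$ and $X'_F$ have the same law, and almost surely
$$\mathbb E[e^{zT'}\mid X'_F=x_F]\equiv_m e^{c(z)}\,\mathbb E[e^{zT}\mid X_F=x_F].$$

Let $U\sim N(0,1)$, and choose a centered $U'$ with $\mathbb Ee^{zU'}\equiv_m e^{z^2/2-c(z)}$. In regimes 1 and 2, or when $m\le1$, take $U'$ Gaussian. Otherwise start from the Gauss–Hermite rule with $m+1$ nodes. Its weights are positive and its Vandermonde matrix is invertible, so a small change of weights gives the required moments.

Put $\sigma_1^2=\sigma^2-1$, and use the noises $\epsilon=U+\sigma_1\xi$ and $\epsilon'=U'+\sigma_1\xi$, with all summands independent of each other and of the features. Then $\epsilon\sim N(0,\sigma^2)$, and $\epsilon'$ is admissible for large $\sigma$.

Given the revealed features, $T+U$ and $T'+U'$ have the same first $m$ moments and uniformly sub-Gaussian tails. By Lemma 3, each row contributes $O(\sigma^{-2(m+1)})$ to the Kullback–Leibler divergence. Sum over the rows and apply Pinsker's inequality. ∎

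## Appendix C. Proof of Theorem 1

The hub case and the lower bound follow from the examples after Definition 3. Suppose that $A$ has no hub, and write $\ell=\ell_A$.

By Lemma 4, a relation $G$ involves only $x_A$ and $t$. It satisfies $\partial_i\partial_jG=0$ for each conflict $\{i,j\}\subseteq A$. If all conflict-free subsets of $A$ are observed, these equations are equivalent to observability. It therefore suffices to count their solutions $G=(t-\ell)h$ of degree at most $m$ in $t$.

Suppose that $i,i'\in A$ both conflict with $j\in A$. Then $(\partial_i-\partial_{i'})G$ is a multiple of $t-\ell$ that is free of $x_j$, so it is zero. Following walks of even length shows that $G$ depends only on $t$ and on:

- the sums $\alpha_a,\beta_a$ of the variables on the two sides of each bipartite component $a\in[b]$;
- the total sum $o$ of the variables in each non-bipartite component.

The equations become $\partial_{\alpha_a}\partial_{\beta_a}G=0$ and $\partial_o^2G=0$.

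**Case 1: $H[A]$ contains an odd cycle.** The equations $\partial_o^2G=0$ say that $h$ is free of every $o$. The others read
$$(t-\ell)\,\partial_{\alpha_a}\partial_{\beta_a}h-(\partial_{\alpha_a}+\partial_{\beta_a})h=0.$$
Taking the coefficient of one $o$ shows that both terms vanish separately. Hence $h$ is a polynomial in $t$ and the differences $\alpha_a-\beta_a$, and is affine in each difference. Every such $h$ of degree at most $m-1$ in $t$ gives a solution. The dimension is $2^bm$.

**Case 2: $H[A]$ is bipartite.** Put $v_a=\alpha_a+\beta_a$ and $d_a=\alpha_a-\beta_a$. The equations are $\partial_{d_a}^2G=\partial_{v_a}^2G$. Their polynomial solutions are uniquely of the form
$$G=\sum_{I\subseteq[b]}\ \sum_{\nu\in\mathbb Z_{\ge0}^b}\frac{d^{\,2\nu+1_I}}{(2\nu+1_I)!}\,\partial_v^{2\nu}g_I(v,t).$$

Let $\mathcal V$ be the space of polynomials $g$ such that every $\partial_v^{2\nu}g$ vanishes on the hyperplane $t=\sum_av_a$. Then $G$ is divisible by $t-\ell$ exactly when every $g_I\in\mathcal V$. Also $\deg_tG=\max_I\deg_tg_I$. It remains to show that the elements of $\mathcal V$ of degree at most $m$ in $t$ form a space of dimension $m(m+1)/2$.

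Write $\partial_a=\partial_{v_a}$. The space $\mathcal V$ is closed under $\partial_a^2$ and under $\partial_a-\partial_{a'}$. For $g\in\mathcal V$, let $f=(\partial_a-\partial_{a'})g\in\mathcal V$. Then
$$2\partial_af=(\partial_a^2-\partial_{a'}^2)g+(\partial_a-\partial_{a'})^2g\in\mathcal V.$$
So all the derivatives $\partial_a^rf$ vanish on the hyperplane, and $f=0$.

Thus $g$ depends only on $t$ and $\bar v=\sum_av_a$. For such $g$, membership in $\mathcal V$ means $g(2t-\bar v,t)=-g(\bar v,t)$.

A homogeneous $g$ of degree $e$ has the form $t^e\psi(\bar v/t)$, where $\deg \psi\le e$ and $\psi(2-x)=-\psi(x)$. For $e\le m$ the space of such $\psi$ has dimension $\lceil e/2\rceil$.

For $e>m$, the bound on the degree in $t$ says that $x^{e-m}$ divides $\psi$. By symmetry, $\psi=(x(2-x))^{e-m}\psi_1$, where $\psi_1$ is odd about $1$ and has degree at most $2m-e$. The total dimension is
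$$\sum_{e=1}^m\lceil e/2\rceil+\sum_{e=1}^{m-1}\lceil e/2\rceil=\frac{m(m+1)}2.\qquad∎$$

## Appendix D. Proof of Theorem 2

**Part (a).** The algorithm uses at most $Kp^{s+1}$ moments. Each variable $X^\alpha(y/\sigma)^r$ involved has second moment at most $K$. By Lemma 1 and a union bound, with probability at least $1-\eta$ all these normalized moments are estimated within
$$K\sqrt{\log(p/\eta)/n_{\min}}\le1.$$

Replace $z$ by $z/\sigma$ in (1). This shows that $\sigma^{-r}\mathcal L_\theta(x^\alpha t^r)$ is a fixed polynomial in the normalized moments and the free quantities $\theta_a/\sigma^a$, all of which are bounded by $K$. Hence every $\mathcal L_\theta(G_u)$ in (2) is estimated within $K\sigma^k\sqrt{\log(p/\eta)/n_{\min}}$, uniformly in $(u,\theta)$.

The population value $\mathcal L_\theta(G_u)$ does not involve the noise and is $K$-Lipschitz in $(u,\theta)$. The grid therefore adds an error of at most $K/n_{\min}$. With a suitable constant in $\lambda$, we obtain $|\hat R(A)-R(A)|\le\lambda$ for all $A$.

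Taking $u=w^*$ and $\theta_r=\kappa_r(T)$ gives $R(S)=0$. So $S$ passes the test, and the algorithm cannot output another set. If $\delta>2\lambda$, no other set passes.

**Part (b).** Fix $A\ne S$ of size $s$, and let $m=k(A)\le k$. Put $c_r=\theta_r-\kappa_r(T)$, which vanishes for $r\notin J$. By (1), for $G\in\mathcal R_m(A)$,
$$\mathcal L_\theta(G_u)=\mathbb E\,Q_G(X),\qquad Q_G(x)=(e^{c(\partial_t)}G_u)(x,w^*\cdot x).$$

Regard the equations $\mathbb E\,Q_G(X)=0$, for $G\in\mathcal R_m(A)\cap\operatorname{span}\mathcal B(A)$, as affine equations in the moments of $X$ of orders $2,\dots,D$. We claim that their linear part has rank greater than $s+|J_m|$, for every $u$ with support $A$ and every $c\in\mathbb R^{J_m}$.

Suppose that $A$ has a selected hub $j$. Then $m=1$. The relations $(t-\ell_A)x_j^r$, for $1\le r\le s+1$, give nonzero multiples of $((w^*-u)\cdot x)\,x_j^r$. These are homogeneous of distinct degrees at least two, so the rank is at least $s+1$.

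Suppose that $A$ has no hub. By Lemma 4, $\mathcal R_m(A)\subseteq\operatorname{span}\mathcal B(A)$, and each relation involves only $x_A$ and $t$. Since $S\not\subseteq A$, the linear forms $(x_i)_{i\in A}$ and $w^*\cdot x$ are independent. The operator $e^{c(\partial_t)}$ preserves the top homogeneous part. Hence $\deg Q_G=\deg G$.

The only relations of degree at most one are the multiples of $t-\ell_A$. The rank is therefore $N_m(A)-1>s+|J_m|$, which proves the claim.

The pair $(u,c)$ has $s+|J_m|$ coordinates. By Lemma 2, the moment vectors for which some $(u,c)$ solves the equations lie in the zero set of a nonzero polynomial. Off this set, $R(A)>0$, because the minimum in (2) is attained. Take the product of these polynomials over all $A\ne S$. ∎

## Appendix E. Proof of Theorem 3

For $m=0$, apply Lemma 6 with $\rho'=\rho$ and any two vectors with different supports. Now let $m\ge1$, and choose $A$ of size $s$ with $k(A)>m$. Then
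$$N_m(A)-1\le s+|J_m|.$$
In particular $A$ has no hub, so $s\ge2$.

**Step 1: One matching pair of models.** Choose $j\notin A$, and $j'\in A$ in conflict with $j$. Choose $i\in A\setminus\{j'\}$, and $i'\in A$ in conflict with $i$. For a small $\tau>0$, put
$$S=(A\setminus\{i\})\cup\{j\},\qquad w_0=1_{A\setminus\{i\}}+\tau e_j,\qquad u_0=1_{A\setminus\{i\}}+\tau e_i .$$

Let $\phi$ be the moment generating function of the uniform law on $[-1,1]$. We construct a density $\pi$ on $[-1,1]^2$ with uniform marginals such that $(V,V')\sim\pi$ satisfies
$$\mathbb E[e^{zV'}\mid V]\equiv_m\phi(z)\,e^{\tau zV}/\phi(\tau z).\tag{5}$$

Define $d_r(v)$ by $\sum_rd_r(v)z^r/r!=\phi(z)\big(e^{\tau zv}/\phi(\tau z)-1\big)$. Each $d_r$ is $O(\tau)$ and has mean zero under the uniform law. Choose polynomials $p_1,\dots,p_m$ with $\int_{-1}^1p_r(v)v^a\,dv=1\{a=r\}$ for $0\le a\le m$.

Let $V$ be uniform, and give $V'$ the conditional density
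$$\tfrac12+\sum_{r=1}^md_r(V)p_r(v').$$
For small $\tau$ this is bounded away from zero and has the stated properties.

Under $\rho_0$, let $(X_i,X_{i'})\sim\pi$, with all other coordinates independent and uniform. Under $\rho_0'$, let $(X_j,X_{j'})\sim\pi$ instead. An observed set $F$ contains neither of these pairs, so $X_F$ is uniform under both laws.

Put $f_l(z)=e^{zx_l}$ for $l\in F$, and $f_l(z)=\phi(z)$ otherwise. Then
$$\mathbb E_{\rho_0}[e^{zw_0\cdot X}\mid X_F=x_F]\equiv_m\frac{f_i(\tau z)f_j(\tau z)}{\phi(\tau z)}\prod_{l\in A\setminus\{i\}}f_l(z).$$
For $i\notin F$ this follows from independence. For $i\in F$ we have $i'\notin F$, and it follows from (5).

The right side is symmetric in $i$ and $j$. By the same argument it also gives $\mathbb E_{\rho_0'}[e^{zu_0\cdot X}\mid X_F=x_F]$ through order $m$. Hence $\mathcal E_{\rho_0,w_0,0}=\mathcal E_{\rho_0',u_0,0}$ on $\mathcal G_m$.

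**Step 2: The relation equations have full rank at a nearby density.** Homogeneous components of relations are relations. Let $\mathcal R^+$ be the span of the homogeneous elements of $\mathcal R_m(A)$ of degree at least two. Its dimension is $N_m(A)-1$. Consider the equations
$$\mathcal E_{\rho,w,c}(G_u)=0\qquad(G\in\mathcal R^+)\tag{6}$$
in the unknowns $(u,c)\in\mathbb R^A\times\mathbb R^{J_m}$. There are at least as many unknowns as equations.

Let $\mathcal A$ be the affine space of bounded signed densities on the cube that have mass one and mean zero, and satisfy (6) at $(w,u,c)=(w_0,u_0,0)$. By Step 1, $\rho_0\in\mathcal A$. Let $\mathsf D(\rho)$ be the Jacobian of (6) in $(u,c)$ at this point. It is linear in $\rho$. We claim that it has full row rank for some $\rho\in\mathcal A$.

Suppose not, and let $\bar\rho\in\mathcal A$ maximize the rank. Then $\mathsf D(\bar\rho)$ has a nonzero left null vector $G\in\mathcal R^+$ and a nonzero right null vector $(\dot u,\dot c)$.

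For every direction $f$ of $\mathcal A$, the matrix $\mathsf D(f)$ must pair these two vectors to zero. Otherwise, bordering a maximal nonsingular minor by them would show that $\mathsf D(\bar\rho+\gamma f)$ has larger rank for small $\gamma\ne0$.

This pairing equals $\int Zf$, where $Z(x)$ is the derivative of $(e^{c(\partial_t)}G_u)(x,w_0\cdot x)$ in the direction $(\dot u,\dot c)$. It follows that $Z$ lies in the span of the polynomials defining $\mathcal A$. These are $1$, the $x_l$, and the $G'_{u_0}(x,w_0\cdot x)$ with $G'\in\mathcal R^+$.

Restrict to the hyperplane $x_j=x_i$. There $w_0\cdot x=u_0\cdot x$, so the polynomials of the last kind vanish and $Z$ is affine. The variables $x_A$ remain free. Writing $G=(t-\ell_A)h$, we have on this hyperplane
$$Z(x)=-(\dot u\cdot x)\,h_{u_0}(x,u_0\cdot x)+\sum_{r\in J_m}\frac{\dot c_r}{r!}(\partial_t^rG_{u_0})(x,u_0\cdot x).\tag{7}$$
Let $e=\deg G\ge2$. The sum in (7) has degree at most $e-2$.

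No nonzero relation of $A$ is divisible by $(t-\ell_A)^2$. Indeed, write such a relation as $(t-\ell_A)^ag$, where $a\ge2$ and $t-\ell_A$ does not divide $g$. The operator $\partial_i\partial_{i'}$ must annihilate it. But modulo $(t-\ell_A)^{a-1}$, that operator gives $a(a-1)(t-\ell_A)^{a-2}g$, which is nonzero.

Applying this to the top homogeneous part of $G$ shows that $h_{u_0}(x,u_0\cdot x)$ has degree $e-1$. If $\dot u\ne0$, then (7) has degree $e\ge2$, which is impossible. So $\dot u=0$.

Let $r$ be the least index with $\dot c_r\ne0$. The row of $\mathsf D(\bar\rho)$ belonging to $(t-\ell_A)t^{r-1}$ pairs with $(0,\dot c)$ to give $\dot c_r\int\bar\rho=\dot c_r\ne0$. This contradicts the choice of the null vector and proves the claim.

On the line joining $\rho_0$ to a point of full rank, the rank is full at all but finitely many points. There are therefore densities $\rho_1\in\mathcal A\cap\mathcal D$, arbitrarily close to $\rho_0$, at which $\mathsf D(\rho_1)$ has full row rank.

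**Step 3: Conclusion.** The equations (6) depend smoothly on $(w,u,c)$ and on finitely many moments of $\rho$. By the implicit function theorem, for every $(\rho,w)$ in a neighborhood of $(\rho_1,w_0)$ in $\mathcal D\times\mathbb R^S$, they have a solution $(u,c)$ close to $(u_0,0)$. The equation for the remaining relation $t-\ell_A$ holds because $\rho$ is centered.

Let $W$ be a small closed ball around $u_0$ in $\mathbb R^A$. Take $\rho_1$ close enough to $\rho_0$, and the neighborhood small enough, for Lemma 5 to apply. It gives $\rho'\in\mathcal D$ with $\mathcal E_{\rho',u,0}=\mathcal E_{\rho,w,c}$. By Lemma 6, every pair in the neighborhood is hard at order $m$. ∎

## Appendix F. Proof of Theorem 4

Every feature conflicts with a member of $A_0$. So every superset $A$ of $A_0$ has no hub and no bipartite component. By Theorem 1, $N_m(A)=m$, and $\mathcal R_m(A)$ is spanned by the polynomials $(t-\ell_A)t^r$ with $r<m$.

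This is the least possible count, so the supersets of size $s$ attain $k$. Since $m<k$, the set $\{2,\dots,m\}\setminus J$ has at most $s$ elements. Enlarge it to a set $I$ of exactly $s$ integers, each at least two.

Choose distinct $i,j\notin A_0$, and put $w_0=1_{A_0}$. Define vectors $a_r(w)$ by
$$\frac{\mathbb E[Xe^{zw\cdot X}]}{\mathbb E[e^{zw\cdot X}]}=\sum_{r\ge2}a_r(w)\frac{z^{r-1}}{(r-1)!}.$$
Thus $a_r(w)$ is the $r$th cumulant tensor of $X$, contracted $r-1$ times with $w$.

Form the $s\times(s+1)$ matrix whose rows are the $a_r(w)$ with $r\in I$, restricted to the columns $A_0\cup\{i,j\}$. At $w=w_0$, these rows take arbitrary values as the cumulant tensors range over all symmetric tensors. Cumulants and moments are related by a polynomial bijection, so each maximal minor is a nonzero polynomial in the moments. Assume that none of these minors vanishes at $\rho$.

For $w$ near $w_0$, the matrix then has a kernel vector $v(w)$, continuous in $w$, with $v_j=1$ and $v_i\ne0$. Extend it by zero to $\mathbb R^p$. Let $w$ be close to $w_0$ with support $S=A_0\cup\{j\}$, and set
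$$u=w-w_j\,v(w),\qquad c_r=(u-w)\cdot a_r(w)\quad(2\le r\le m).$$
Then $u$ has support $A_0\cup\{i\}$, and $c_r=0$ for $r\notin J$. Moreover $(u,c)\to(w_0,0)$ as $w\to w_0$.

By (3),
$$\sum_{r=0}^{m-1}\mathcal E_{\rho,w,c}\big((t-u\cdot x)t^r\big)\frac{z^r}{r!}\equiv_{m-1}e^{c(z)}\,\mathbb E[e^{zw\cdot X}]\sum_{r=2}^m\big(c_r+(w-u)\cdot a_r(w)\big)\frac{z^{r-1}}{(r-1)!}=0.$$
So all the relation equations hold.

Apply Lemma 5 with $\rho_0=\rho_0'=\rho$, with $u_0=w_0$, and with $W$ a small closed ball around $w_0$ in $\mathbb R^{A_0\cup\{i\}}$. Every support occurring in $W$ has $N_m=m$, as that lemma requires. Lemma 6 then shows that $(\rho,w)$ is hard at order $m$ for all such $w$ sufficiently close to $w_0$. ∎
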